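# Limits of Centroid Estimation for Positive and Unlabeled Learning: Stretched-Exponential Lower Bounds for Every Kernel at Quasi-Polynomially Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Loss decomposition reduces Positive and Unlabeled learning (PU learning) to the estimation of one vector, the centroid of the labeled features. This paper asks how accurate that vector must be for learning halfspaces without a margin, when the kernel may be chosen with full knowledge of the unlabeled distribution. For every large $d$, we construct a distribution on $\mathbb R^d$ with the following property. For every normalized kernel, two halfspaces have disjoint positive classes, class priors at least $\exp(-\ln^{19}d)$, and centroids within $\exp(-d^{1/7})$ of each other. A learner that receives the centroid with a worst-case error of this size does, on some target, essentially no better than labeling everything negative. For every $\varepsilon\le\exp(-C\ln^2d)$, with $C$ an absolute constant, we also construct a distribution under which every normalized kernel needs norm $(1/\varepsilon)^{d^{1/2-o(1)}}$ to reach hinge loss $\varepsilon$ on some halfspace. Known upper bounds match both results up to the power of $d$. The results concern worst-case distributions and small errors, and say nothing about constant error.

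**Index Terms**—PU Learning, Centroid Estimation, Kernel Methods, Hinge Loss, Lower Bounds.

## 1 Introduction

In PU learning, a classifier is trained on a few known positive examples and a pool of unlabeled ones. The unlabeled pool is usually cheap, while the positive class is often rare. A natural strategy is therefore to take as much as possible from the pool and as little as possible from the labels.

Loss Decomposition and Centroid Estimation (LDCE), proposed by Gong *et al.* [1], carries this strategy out. It bounds the hinge loss by an even term, which needs no labels, plus a linear term. The missing labels then enter only through a *centroid*, which is treated as an unknown point of an ellipsoid around its estimate. The kernelized version, KLDCE, has a generalization gap of order $1/\sqrt n$ when the numbers of positive and unlabeled examples are proportional to $n$.

This raises a basic question. *Does an approximate centroid contain enough information to learn a linear classifier?* An exact centroid does, by Chow's argument [2]. Polynomial precision is enough under a polynomial margin [3]. Without a margin, a kernel fixed in advance can fail [3]. However, a PU learner can inspect the unlabeled data before choosing its kernel, and one may hope that some choice always works.

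We show that no choice does. The contributions are as follows.

1) **The hinge loss suffers a curse of dimensionality on linear classifiers (Theorem 1).** For large $d$ and $\varepsilon\le\exp(-C\ln^2 d)$, there is a distribution under which every normalized kernel needs norm $(1/\varepsilon)^{\Omega(\sqrt d/\ln^{3/2}d)}$ to fit some halfspace with hinge loss $\varepsilon$.

2) **The centroid itself loses the information (Theorem 2, the main result).** For large $d$, there is a distribution under which every normalized kernel gives two disjoint, linearly separable positive classes centroids within $\exp(-d^{1/7})$. Both priors are at least $\exp(-\ln^{19}d)$. No change of loss, regularizer or optimizer can overcome a worst-case centroid error of that size.

Both proofs start from a rare set and cancel its contribution to the centroid by a sequence of thinner and thinner sets. Each stage roughly squares the remainder. Thus $\log m$ stages reduce it to $e^{-\Omega(m)}$, while the rare set loses only a quasi-polynomial factor in probability. For Theorem 2, the cancellation must also use unit weights only, and each of its two sides must be a halfspace.

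Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 prove the two theorems. Section 6 derives consequences for learning, and Section 7 concludes.

## 2 Related Work

**Centroid methods.** Convex PU risks based on losses with a linear odd part appear in [4]. Patrini *et al.* [5] showed that the centroid, or mean operator, is a sufficient statistic for such losses. Gao *et al.* [6] estimated it under label noise. Stable recovery of a threshold function from its centroid is known for the uniform distribution on the cube [7], [8]. Related one-round learners with unlabeled data need a margin [3] or a structured distribution [9].

**Kernels fixed before the distribution.** Halfspaces have exponential margin complexity [10], [11]. Daniely and Feldman [3] deduced an exponential lower bound for learners whose label-dependent queries are fixed in advance. Dagan and Feldman [12] treated large margins when all queries are fixed in advance. In these results, the learner does not know the hard distribution when it chooses its queries.

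**Kernels chosen from the distribution.** Kamath *et al.* [13] defined the distribution-dependent margin complexity and bounded it exponentially in the VC dimension. For a known distribution, Kasiviswanathan *et al.* [14] proved an exponential one-round lower bound for the specially designed class of masked parities. We know of no published superpolynomial bound of either kind for noiseless halfspaces. The usual method of exhibiting many nearly orthogonal targets is unavailable, since halfspaces have statistical query dimension $O(d^2)$ under every distribution [11]. They are also learnable with polynomially many *adaptive* statistical queries when the inputs have polynomial bit length [15].

**Borrowed techniques.** Passing from Fourier cancellation to a small operator norm follows the pattern matrix method [16]. Lexicographic threshold functions go back to Beigel [17] and earlier work. Checking a congruence by a guessed quotient is used in [18]. Polynomial embeddings and comb-shaped sets appear in lower bounds for Massart noise [19], [20]. The matrix of differences of two concepts is used in [21]. The new ingredients are the repeated squaring of the remainder and its realization by two noiseless halfspaces.

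## 3 Problem Description

Let $X\sim\mathcal D$ on $\mathbb R^d$. The label is $f(X)\in\{-1,1\}$, where the *halfspace* $f$ equals $1$ exactly where some affine function is positive. Its prior is $p(f)=P(f(X)=1)$.

A feature map $\phi$ into a real separable Hilbert space is *normalized* if $\mathbb E\|\phi(X)\|^2\le1$, and we use the same word for its kernel. A bias is counted as the weight of a constant feature. The centroid is
$$\mu_\phi(f)=\mathbb E[f(X)\phi(X)].$$

In the censoring model of [1], each positive label is hidden with probability $\eta$. Give weight $(1+\eta)/(1-\eta)$ to the labeled examples and weight $-1$ to the others. The weighted mean of $n$ feature vectors is then unbiased for $\mu_\phi(f)$, with root mean square error at most $2/((1-\eta)\sqrt n)$.

**Definition 1.** A *$\delta$-centroid learner* knows $\mathcal D$ and chooses a normalized $\phi$, possibly at random. It receives an arbitrary vector within distance $\delta$ of $\mu_\phi(f)$ and outputs any classifier. Its computation is unrestricted.

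**Remark 1:** Confidence ellipsoids fit this definition. If $\mathbb E\|A\phi\|^2\le n$, then the ellipsoid $\{\Delta:\|A\Delta\|\le1\}$ corresponds to precision $1/\sqrt n$ for the normalized map $A\phi/\sqrt n$. Some error model is necessary, because a sample mean read with unlimited precision can encode the whole sample.

The following upper bound is a standard covering argument; see [13].

**Proposition 1.** *For every $\mathcal D$ and $0<\varepsilon<1$, let $N=e(d+2)(4e/\varepsilon)^{d+1}$. There is a normalized $\phi$ for which precision $\varepsilon/(2\sqrt N)$ suffices to learn every halfspace to error $\varepsilon$, and norm $\sqrt N$ suffices for hinge loss $\varepsilon$.*

*Proof.* By Haussler [22], a class of VC dimension $V$ has an $\varepsilon'$-cover in disagreement probability of size at most $e(V+1)(2e/\varepsilon')^V$. Take an $\varepsilon/2$-cover $h_1,h_2,\dots$ of the halfspaces, and let $\phi=(h_1,h_2,\dots)/\sqrt N$. For the first claim, output the $h_i$ with the largest reported coordinate. For the second, use the nearest $h_i$ as the predictor. □

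Our constructions use a random *key* $w$, which determines the target, and an independent random input $x$. We identify a bounded function $F(w,x)$ with the operator $h\mapsto\mathbb E_x[F(w,x)h(x)]$ from $L^2(x)$ to $L^2(w)$, and write $\|F\|$ for its operator norm.

**Lemma 1.**

(i) *$\|F\|^2\le\mathbb E|F|^2$.*

(ii) *If $F$ and $G$ involve disjoint sets of independent coordinates, then $\|FG\|=\|F\|\,\|G\|$.*

(iii) *If $\mathbb E\|\phi(x)\|^2\le1$, then $\mathbb E_w\|\mathbb E_x[F\phi]\|^2\le\|F\|^2$.*

*Proof.* Part (i) is the Cauchy–Schwarz inequality. In (ii), the operator is a tensor product. For (iii), apply the definition to each coordinate of $\phi$ and sum. □

Throughout, $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and implied constants are absolute. The auxiliary notation of Sections 4 and 5 is local to each section.

## 4 Analysis of the Hinge Loss

**Theorem 1.** *There are constants $c,d_0,\varepsilon_0>0$ with the following property. Let $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$, and put*
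$$\nu=c\,\min\Big\{\frac{\sqrt d}{\ln^{3/2}d},\ \exp\big(c\sqrt{\ln(1/\varepsilon)}\big)\Big\}.$$
*There is a distribution on $\mathbb R^d$ such that, for every normalized $\phi$, some halfspace $f$ satisfies*
$$\mathbb E\big[1-f(X)\langle\theta,\phi(X)\rangle\big]_++\varepsilon^\nu\|\theta\|\ge2\varepsilon\qquad\text{for all }\theta.\tag{1}$$
*In particular, hinge loss at most $\varepsilon$ requires $\|\theta\|\ge\varepsilon^{1-\nu}$.*

We first define the variables and prove a lemma. Let $m$ be a large integer and let $Q\ge m$ be an integer. Put
$$S=\lceil\log_2m\rceil,\quad K=4Q,\quad J=mQ^2,\quad R=mKQ,\quad\rho=Q^{-m/3}.$$
The following vectors are all independent.

- The vectors $w_0,x_0$ are uniform on $[-1,1]^m$.
- For $1\le s\le S$, the vector $w_s$ is uniform on $\{0,\dots,Q-1\}^m$.
- The vector $x_s$ is the difference of two independent uniform vectors from $\{0,\dots,Q-1\}^m$.
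- The vector $x_s'$ is such a difference from $\{0,\dots,R-1\}^m$.

Set $v=\langle w_0,x_0\rangle$ and $u_s=(a_s,b_s)=(\langle w_s,x_s\rangle,\langle w_s,x_s'\rangle)$. Note that $|a_s|\le J$. Two independent copies of a variable with at most $N$ values coincide with probability at least $1/N$. Hence, for every key,
$$P_x(u_s=0)\ge(mQ^2)^{-1}(mQR)^{-1}\ge(4Q^8)^{-1}.\tag{2}$$

Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Fix $C\ge1$ such that $\sum_{i\in\mathbb Z}(|\psi(t-i)|+|\psi'(t-i)|)\le C$ for all $t$.

**Lemma 2.**

(i) *For every integer $|l|\le mK$,*
$$\|\mathbb 1\{b_s=la_s\}\cos(2\pi a_s/Q)\|\le\rho.$$

(ii) *There are operators $T_y$ of norm at most $1$, vanishing for $|y|>m$, such that the operator of any bounded function $G(v)$ is $\int G(y)T_y\,dy$. Moreover,*
$$\Big\|T_y-\sum_{|i|\le mK}\psi(Ky-i)\,T_{i/K}\Big\|=O(\rho).\tag{3}$$

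*Proof.* (i) The vector $\bar x=x_s'-lx_s$ lies in a fixed box with at most $(4R)^m$ points. Given $x_s$, each of its values has probability at most $R^{-m}$. At the cost of a factor $4^m$, we may therefore take $\bar x$ uniform on this box and independent of $x_s$. Since $x_s$ is uniform modulo $Q$, Parseval's identity gives
$$\mathbb E_{x_s,x_s'}\big|\mathbb E_{w_s}\big[g(w_s)\mathbb 1\{\langle w_s,\bar x\rangle=0\}\,\mathrm e(\pm a_s/Q)\big]\big|^2\le(4/Q)^m\,\mathbb E|g|^2.$$
This bounds the norm of the adjoint by $(4/Q)^{m/2}\le\rho$.

(ii) Let $E_\xi$ be the operator of $\mathrm e(\xi v)$. Plancherel's theorem in each coordinate gives $\|E_\xi\|\le\min\{1,(4|\xi|)^{-m/2}\}$. The integral of this bound is at most $1$, and its integral over $|\xi|>Q$ is at most $\rho$.

Put $T_y=\int\mathrm e(-\xi y)E_\xi\,d\xi$. By Fourier inversion, $\langle g,T_yh\rangle$ is the continuous density of the measure $I\mapsto\mathbb E[\overline{g(w_0)}h(x_0)\mathbb 1\{v\in I\}]$. This proves the first assertions.

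For $|\xi|\le Q$, Poisson summation gives
$$\sum_{i\in\mathbb Z}\psi(Ky-i)\,\mathrm e(-\xi i/K)=\mathrm e(-\xi y).$$
For other $\xi$, the two sides differ by at most $C+1$. Integrating against $E_\xi$ proves (3), since $T_{i/K}=0$ for $|i|>mK$. □

*Proof of Theorem 1.* Let $Z_s=\prod_{r=s}^S\mathbb 1\{u_r=0\}$. A *remainder of level $s$* is an operator
$$\sum_{u}\sum_{|l|\le mK}c(u,l)\,\big(\mathbb 1\{(u_1,\dots,u_{s-1})=u\}Z_s\big)\otimes T_{l/K}$$
with real coefficients. Its *weight* is $\sum|c(u,l)|$, which bounds its norm.

Put $\Gamma=2CJK$ and $\zeta=1/(2mCQ\Gamma)\ge Q^{-7}$. Apply (3) to $\int_{-m}^mT_y\,dy$. This shows that $\zeta Z_1$ is within $O(\rho)$ of a remainder of level $1$ and weight $\lambda_1\le1/(Q\Gamma)$.

*One stage.* Take a remainder of level $s\le S$ and weight $\lambda_s\le1/\Gamma$. We define a function $V_s$. For each $(u,l)$ and each integer $0<|j|\le J$, consider the event
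$$(u_1,\dots,u_{s-1})=u,\qquad u_s=(j,jl),\qquad Z_{s+1}=1.$$
These events are disjoint. On this event, let
$$V_s=\operatorname{sgn}(c(u,l))\cos(2\pi j/Q)\,\mathbb 1\{v\in I\}.$$
Here $I$ is an open interval of length $|c(u,l)|$ with an endpoint at $l/K$. We choose its side so that $j(Kv-l)$ has the sign of $V_s$ wherever $V_s\ne0$. Outside these events, $V_s=0$.

In the operator of $V_s$, write
$$\int_IT_y\,dy=|I|\,T_{l/K}+\int_I(T_y-T_{l/K})\,dy.$$
Consider first the terms $|I|T_{l/K}$. The given remainder supplies their missing term $j=0$. Their sum with the remainder therefore has norm at most $\rho\lambda_s$, by Lemma 2(i).

Expand the other terms by (3). The coefficients of $T_y-T_{l/K}$ have absolute sum at most $CK|y-l/K|$. Up to an error $O(J\rho\lambda_s)=O(\rho)$, we obtain a remainder of level $s+1$ and weight
$$\lambda_{s+1}\le2JCK\sum c(u,l)^2\le\Gamma\lambda_s^2.$$

After $S$ stages, $\Gamma\lambda_{S+1}\le Q^{-2^S}\le Q^{-m}$. The function $\Psi=\zeta Z_1+\sum_sV_s$ thus satisfies $\|\Psi\|\le\frac12Q^{-m/4}$. Its summands have disjoint supports, so $|\Psi|\le1$.

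*The halfspace.* Put
$$P=1+\sum_{s=1}^SB^s(Ka_sv-b_s).$$
At every point where $\Psi\ne0$, we have $P\Psi>0$ for all sufficiently large $B$. Take $B$ large and reset $\Psi$ to zero where $P\Psi\le0$. By dominated convergence and Lemma 1(i), we still have $\|\Psi\|\le Q^{-m/4}$. The set $\{Z_1=1\}$ is unaffected. Hence (2) gives, for every key,
$$\mathbb E_x|\Psi|\ge Q^{-7}(4Q^8)^{-S}\ge2Q^{-9S}.$$

Let $X$ list the entries of the matrices $x_sx_0^\top$ and of the vectors $x_s'$. It has at most $2Sm^2$ coordinates. For each key, $P$ is affine in $X$ and defines a halfspace $f$ with $f\Psi=|\Psi|$.

By Lemma 1(iii), some key has $\|\mathbb E_x[\Psi\phi(X)]\|\le Q^{-m/4}$. For this key and $h=\langle\theta,\phi\rangle$,
$$\mathbb E[1-fh]_+\ge\mathbb E\big[|\Psi|(1-fh)\big]\ge2Q^{-9S}-Q^{-m/4}\|\theta\|.$$

*Parameters.* Choose the largest $m$ with $2Sm^2\le d$ and $m^{9S}\le1/\varepsilon$, and pad $X$ with zeros. Let $Q=\lfloor\varepsilon^{-1/(9S)}\rfloor\ge m$. Then $Q^{-9S}\ge\varepsilon$ and $Q^{-m/4}\le\varepsilon^{m/(72S)}$. Finally, $m/(72S)\ge\nu$ when $c$ is small enough. □

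**Remark 2:** Fix a large $d$, let $n$ be sufficiently large, and choose $\varepsilon$ with $\varepsilon^\nu=n^{-1/2}$. Under the resulting distribution, every normalized kernel has a target for which hinge loss plus $\|\theta\|/\sqrt n$ is always at least $n^{-O(\ln^{3/2}d/\sqrt d)}$. The decomposed loss in Eq. (6) of [1] exceeds its minimum value by $\max\{0,(1-z)/2,-z\}\ge\frac12[1-z]_+$, so the same bound holds for its excess, up to a factor $2$. This is consistent with the generalization bound of [1], which does not claim that a small loss is attainable.

## 5 Analysis of the Centroid

Theorem 1 concerns a surrogate loss, and another way of decoding the centroid might still classify well. The main theorem excludes this.

**Theorem 2.** *Let $d$ be sufficiently large, $\varepsilon=\exp(-\ln^{19}d)$ and $\delta=\exp(-d^{1/7})$. There are a finitely supported distribution $\mathcal D$ on $\mathbb R^d$ and a random pair of halfspaces $(f,g)$ with the following properties.*

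(i) *The positive classes of $f$ and $g$ are always disjoint on the support of $\mathcal D$, and $p(f),p(g)\ge\varepsilon$.*

(ii) *For every normalized $\phi$,*
$$\mathbb E_{(f,g)}\|\mu_\phi(f)-\mu_\phi(g)\|^2\le\delta^4.$$

We shall construct a function $\Psi$ with values in $\{0,\pm1\}$ and tiny norm, such that both $\{\Psi=1\}$ and $\{\Psi=-1\}$ are halfspaces. Two devices of Section 4 must be replaced. The oscillating cosine becomes a sign determined by a residue modulo $4$, which a polynomial can check once the quotient is supplied. Real weights become sums of signed unit fractions, and each unit fraction becomes the density of an arithmetic progression.

### 5.1 Channels and Lines

Let $m$ be a large power of two, and put
$$S=\log_2m,\qquad\rho=(4/5)^m,\qquad R_1=m^{10},\qquad R_{s+1}=m^3R_s^2.$$
Then $R_S\ge m^{5m}$. Let $M=O(\ln^{16}m)$ be the integer fixed in Section 5.3, and put $R_0=8M\le m$.

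A *channel of width $R$* is a variable $\langle w,x\rangle$, where $w$ is uniform on $\{0,1\}^m$ and $x$ is uniform on $\{-R,\dots,R\}^m$. Different channels are independent. For $1\le s\le S$, *block $s$* consists of a vector $u_s$ of $M$ channels of width $R_0$, and one channel $z_s$ of width $R_s$. The first coordinate of $u_s$ is written $u_s^0$.

For a vector $\alpha\in\{0,1\}^M$ with first coordinate $1$, and for integers $y,t$, define the *line*
$$\Lambda_{s,\alpha,y}(t)=\mathbb 1\{u_s=u_s^0\alpha,\ \ u_s^0-4(z_s-y)=t\}.$$
We omit the subscripts when they are fixed, and write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

**Lemma 3.** *Let $z$ be a channel of width $R$.*

(i) *For every key, $P_x(z=0)\ge1/(2mR+1)$.*

(ii) *For every integer $1\le A\le R$, we have $\|\mathbb 1\{A\mid z\}-1/A\|\le\rho$.*

(iii) *If $|y|\le8mR_s$ and $o\in\{1,2,3\}$, then*
$$\Big\|\Lambda(o)-\sum_{|i|\le37m}\operatorname{sinc}(i+o/R_s)\,\Lambda(-iR_s)\Big\|\le2\rho.$$

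*Proof.* Part (i) holds because convolutions of symmetric unimodal distributions on $\mathbb Z$ are symmetric and unimodal.

For one coordinate of a channel, the squared norm of $\mathrm e(\xi wx)$ is $(1+|\mathbb E\,\mathrm e(\xi x)|)/2$, as its $2\times2$ Gram matrix shows. If $\operatorname{dist}(\xi,\mathbb Z)\ge1/R$, summing the geometric series gives $|\mathbb E\,\mathrm e(\xi x)|\le1/4$. Since $5/8\le(4/5)^2$,
$$\|\mathrm e(\xi z)\|\le\rho\qquad\text{whenever }\operatorname{dist}(\xi,\mathbb Z)\ge1/R.\tag{4}$$
Part (ii) follows from $\mathbb 1\{A\mid z\}=A^{-1}\sum_{a=0}^{A-1}\mathrm e(az/A)$.

For (iii), write $R=R_s$ and $t=u_s^0-4(z_s-y)$. We always have $|t|\le37mR$, so the sum may be extended to all $i\in\mathbb Z$. Let $\chi$ be the $1/R$-periodic function that equals $\mathrm e(-o\xi)$ on $[-\frac1{2R},\frac1{2R})$. Then
$$\int_{-1/2}^{1/2}\chi(\xi)\,\mathrm e(\xi t)\,d\xi=\mathbb 1\{R\mid t\}\operatorname{sinc}\frac{t-o}{R}.$$
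The function to be bounded therefore equals
$$\int_{[-1/2,1/2]^M}\big(\mathrm e(-o\xi)-\chi(\xi)\big)\,\mathrm e\Big(\xi t+\sum_{a=2}^M\theta_a(u_{s,a}-\alpha_au_s^0)\Big)\,d\xi\,d\theta.$$
The first factor has modulus at most $2$ and vanishes for $|\xi|<1/(2R)$. The second has frequency $\theta_a$ on $u_{s,a}$, frequency $\xi-\sum_{a\ge2}\alpha_a\theta_a$ on $u_s^0$, and frequency $-4\xi$ on $z_s$.

If some frequency on $u_s$ is at distance at least $1/R_0$ from $\mathbb Z$, then (4) applies to that channel. Otherwise $|\xi|<M/R_0=1/8$. Wherever the first factor is nonzero, we then have $\operatorname{dist}(4\xi,\mathbb Z)=4|\xi|\ge2/R$, so (4) applies to $z_s$. Lemma 1(ii) finishes the proof. □

### 5.2 Decomposition into Unit Fractions

A *rule* $\tau$ consists of:

- a source $s$ and a target $s'$, with $0\le s<s'\le S$;
- a sign $\operatorname{sg}(\tau)\in\{-1,1\}$;
- a nonempty interval of integers $I_\tau\subseteq[-m^{10},m^{10}]$;
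- integer polynomials $t_\tau$ and $A_\tau$, of degrees at most $1$ and $2$ respectively.

With $a_\tau=\min_{k\in I_\tau}A_\tau(k)$, we require
$$R_{s'}/m^5\le a_\tau\le A_\tau(k)\le\min\{8a_\tau,R_{s'}\}\qquad(k\in I_\tau).\tag{5}$$
Put $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(1,-1,-1,1)$.

**Lemma 4.** *For each $1\le s\le S$ there is a list of $O(\ln m)$ rules with source $s$, depending only on $m$ and $s$, such that for all $\alpha$ and all $|y|\le8mR_s$,*
$$\Big\|\sum_{o=0}^3\sigma_o\Lambda(o)-\sum_\tau\sum_{k\in I_\tau}\frac{\operatorname{sg}(\tau)}{A_\tau(k)}\Lambda(t_\tau(k))\Big\|=O(\rho).$$

*Proof.* Write $R=R_s$ and $\kappa_o=1/\operatorname{sinc}(o/R)$. For $o=1,2,3$,
$$\kappa_o\operatorname{sinc}(i+o/R)=(-1)^i\frac{o}{iR+o},\qquad|\kappa_o-1|\le30/R^2.$$
Put $\gamma_o=\sigma_o(1-\kappa_o)$. Write $\sigma_o\Lambda(o)=\sigma_o\kappa_o\Lambda(o)+\gamma_o\Lambda(o)$, and apply Lemma 3(iii) to the first summand. The terms with $i=0$ cancel $\sigma_0\Lambda(0)$. Up to $O(\rho)$, the function $\sum_o\sigma_o\Lambda(o)$ thus equals
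$$\sum_{0<|i|\le37m}(-1)^{i+1}\Big[\frac1{(iR+1)(iR+2)}+\frac3{(iR+2)(iR+3)}\Big]\Lambda(-iR)+\sum_{o=1}^3\gamma_o\Lambda(o).\tag{6}$$
If $s=S$, the coefficients have absolute sum $O(R_S^{-2})\le\rho$, so the empty list works. Assume $s<S$.

*The first sum.* Split the indices $i$ by sign, parity and dyadic size into $O(\ln m)$ classes. Parametrize each class by $i=2k$ or $i=2k+1$. Counting the second fraction three times, each class gives four rules with target $s+1$. Their denominators lie between $R^2/2$ and $(38mR)^2$, and vary within a rule by a factor at most $8$. Hence (5) holds.

*The second sum.* Suppose that $H$ is a positive even integer and $|\gamma|\le1/H$. Put $A=\lceil(\gamma+2/H)^{-1}\rceil$. Then $H/3\le A\le H$, and
$$\gamma=\frac1A-\frac1{H/2}+\gamma',\qquad|\gamma'|\le9/H^2.\tag{7}$$
Start with $\gamma=\gamma_o$ and process the targets $s'=s+1,\dots,S$ in order. We maintain $|\gamma|\le m^4/R_{s'}$. This holds initially, because $30/R^2=30m^3/R_{s+1}$.

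At target $s'$, first apply (7) with $H=R_{s'}/m^4$. This leaves at most $9m^8/R_{s'}^2\le1/R_{s'}$. Apply it again with $H=R_{s'}$. This leaves at most $9/R_{s'}^2\le m^4/R_{s'+1}$.

Each of the four extracted fractions is a rule with target $s'$, $I_\tau=\{0\}$, $t_\tau=o$ and constant $A_\tau$. These rules satisfy (5). What remains after target $S$ is at most $9/R_S^2\le\rho$. □

We add one *root rule*, with source $0$, target $1$, sign $+1$, $I_\tau=[1,R_1]$, $t_\tau=0$ and $A_\tau=R_1$. Its fractions sum to $1$.

For a rule with target $s'$, put $L_\tau=\lfloor mR_{s'}/a_\tau\rfloor\le m^6$. By (5), the numbers $lA_\tau(k)$ with $|l|\le L_\tau$ have absolute value at most $8mR_{s'}$. They include every multiple of $A_\tau(k)$ in the range of $z_{s'}$. Lemma 3(ii) therefore gives
$$\Big\|\frac1{A_\tau(k)}-\sum_{|l|\le L_\tau}\mathbb 1\{z_{s'}=lA_\tau(k)\}\Big\|\le\rho.\tag{8}$$

### 5.3 Construction of the Two Classes

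A *step* is a tuple $(\tau,j,k,l)$ of a rule and three integers with $|j|\le mR_0$, $k\in I_\tau$ and $|l|\le L_\tau$. For the root rule, the range of $j$ is $\{0\}$ instead.

A *path* $\pi$ is a sequence of steps that starts with the root rule and in which each later source equals the preceding target. Its *level* is its last target. Its sign $\operatorname{sg}(\pi)$ is the product of the signs of its rules. We put $y(\pi)=lA_\tau(k)$, computed from the last step.

**Encoding.** For each $1\le r\le S$, reserve a *slot*. It holds one bit $v_\tau$ for every rule with target $r$, a sign bit $c_r$, and six nonnegative integers of $11\log_2m$ bits each. If $\pi$ has no step with target $r$, the slot is zero. Otherwise:

- the bits $v_\tau$ mark the rule of that step;
- $1-2c_r$ is the product of the signs up to and including that step;
- the six integers are the distances of $j,k,l$ from the two ends of their ranges.

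This defines an injective binary code $\beta(\pi)$ of length $O(\ln^2m)$. The code of a prefix of level $r$ is obtained by clearing the slots after $r$.

For a bit string $\beta$ of this length, let
$$\alpha(\beta)=\Big(\prod_{a\in T}\beta_a\Big)_{|T|\le8},$$
with the coordinate $T=\emptyset$ first. We take $M=O(\ln^{16}m)$ to be the length of this vector, and index the coordinates of each $u_s$ by the same sets $T$. For a path of level $s$, write $\Lambda_\pi=\Lambda_{s,\alpha(\beta(\pi)),y(\pi)}$.

**The signed set.** Define indicators $H_\pi$ recursively. For a one-step path, $H_\pi=1$. If $\pi'$ extends a path $\pi$ of level $s$ by a step $(\tau,j,k,l)$ with target $s'$, call $\pi'$ a *child* of $\pi$ and put
$$H_{\pi'}=H_\pi\,\mathbb 1\{u_s^0=j\}\,\Lambda_\pi(t_\tau(k))\prod_{s<r<s'}\mathbb 1\{u_r=0\}.$$
Thus $H_\pi$ involves only the blocks below the level of $\pi$.

Let $Z_s=\prod_{r=s}^S\mathbb 1\{u_r=0\}$. For a path of level $s$, put
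$$W_\pi=\operatorname{sg}(\pi)H_\pi Z_{s+1}\sum_{o=0}^3\sigma_o\Lambda_\pi(o),\qquad U_\pi=\operatorname{sg}(\pi)H_\pi Z_s\,\mathbb 1\{z_s=y(\pi)\}.$$
Finally, define
$$\Psi=Z_1+\sum_\pi(W_\pi-U_\pi).$$

**Lemma 5.** *The function $\Psi$ takes values in $\{0,\pm1\}$, equals $1$ where $Z_1=1$, and satisfies $\|\Psi\|\le e^{-m/5}$.*

*Suppose that $s$ is the last index with $u_s\ne0$. Then, for either choice of sign, $\Psi=\pm1$ exactly when some path $\pi$ of level $s$ satisfies*
$$u_s=u_s^0\,\alpha(\beta(\pi)),\qquad H_\pi=1,\qquad o^2-3o+1=\pm\operatorname{sg}(\pi),\tag{9}$$
*where $o=u_s^0-4(z_s-y(\pi))$.*

*Proof.* When $u_s=0$, the number $o$ is a multiple of $4$. It then lies in $\{0,1,2,3\}$ exactly when $z_s=y(\pi)$, in which case $o=0$. Hence $W_\pi-U_\pi=W_\pi\mathbb 1\{u_s\ne0\}$.

At a point where this term is nonzero, $s$ is the last index with $u_s\ne0$, and $u_s/u_s^0$ determines $\pi$. The summands of $\Psi$ therefore have disjoint supports. Moreover, $o^2-3o+1$ equals $1$ exactly for $o\in\{0,3\}$ and equals $-1$ exactly for $o\in\{1,2\}$. This proves everything except the norm bound.

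Rearrange the definition as
$$\Psi=\Big(Z_1-\sum_{\text{one-step }\pi}U_\pi\Big)+\sum_\pi\Big(W_\pi-\sum_{\pi'\text{ child of }\pi}U_{\pi'}\Big).\tag{10}$$
The first bracket has norm at most $R_1\rho$, by (8).

For a path of level $s$, the factor $H_\pi Z_{s+1}$ does not involve block $s$. Apply Lemma 4 to $W_\pi$, and split each resulting line according to the value $j$ of $u_s^0$. Up to $O(\rho)$, we obtain
$$\sum_{\tau,j,k}\operatorname{sg}(\pi')\,H_{\pi'}Z_{s'}\,\frac1{A_\tau(k)}.$$
Here $s'$ is the target of $\tau$, and $\pi'$ is any child with the given $\tau,j,k$; the summand does not depend on $l$. The factor $H_{\pi'}Z_{s'}$ does not involve $z_{s'}$. Applying (8) turns the sum into $\sum_{\pi'}U_{\pi'}$, with total error $m^{O(1)}\rho$.

There are at most $2^{O(\ln^2m)}$ paths. Hence (10) gives $\|\Psi\|\le2^{O(\ln^2m)}(4/5)^m\le e^{-m/5}$. □

### 5.4 Realization by Halfspaces

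Let $\omega=(u_1,z_1,\dots,u_S,z_S)$. It ranges over a finite set of integer points.

**Lemma 6.** *There are polynomials $P^+,P^-$ of degree at most $6$ such that, on this set, $P^\pm(\omega)>0$ exactly when $\Psi(\omega)=\pm1$.*

*Proof.* A vector $u$ is a multiple of some $\alpha(\beta)$ exactly when
$$u_\emptyset u_{T\cup T'}=u_Tu_{T'}\qquad\text{whenever }|T\cup T'|\le8.\tag{11}$$
Indeed, if $u_\emptyset=0$, then taking $T=T'$ forces $u=0$. Otherwise the ratios $u_{\{a\}}/u_\emptyset$ are bits, and (11) determines the other coordinates from them.

Fix $s$ and a sign. We express the remaining conditions in (9) by integer polynomial equations of degree at most $8$ in the bits $\beta$ and at most $2$ in $\omega$.

For slot $r$, let $v_r$ be the sum of its rule bits. The stored values $j^{(r)},k^{(r)},l^{(r)}$ are linear in $\beta$: each is a stored distance plus the lower endpoint selected by the rule bits. Hence
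$$y^{(r)}=l^{(r)}\sum_{\tau\text{ with target }r}v_\tau A_\tau(k^{(r)})$$
has degree at most $4$. The equations are as follows.

(a) $v_r(v_r-1)=0$ for all $r$; $v_s=1$; $v_r=0$ for $r>s$; and $\sum_{\tau\text{ with source }r}v_\tau=v_r$ for $1\le r<s$.

(b) In every slot, each of the three pairs of distances sums to $\sum_\tau v_\tau\ell_\tau$. Here $\tau$ runs over the rules of that slot, and $\ell_\tau$ is the difference of the endpoints of the corresponding range.

(c) $c_1=0$ and $(1-v_r)c_r=0$ for all $r$. For each rule $\tau$ from $r\ge1$ to $r'$,
$$v_\tau\big(1-2c_{r'}-\operatorname{sg}(\tau)(1-2c_r)\big)=0.$$

(d) For every $r<s$, the vector $u_r$ satisfies (11), and $(1-v_r)u_r=0$.

(e) For each rule $\tau$ from $r\ge1$ to $r'\le s$, the product of $v_\tau$ with each of the following vanishes:
$$u_r^0-j^{(r')},\qquad u_{r,\{a\}}-j^{(r')}\beta_a^{\le r}\ \ (\text{all }a),\qquad u_r^0-4(z_r-y^{(r)})-t_\tau(k^{(r')}).$$
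Here $\beta^{\le r}$ is $\beta$ with the slots after $r$ cleared.

(f) $o^2-3o+1=\pm(1-2c_s)$, where $o=u_s^0-4(z_s-y^{(s)})$.

By (a), every marked rule traces back to the root, and every occupied slot below $s$ has exactly one successor. The marked rules thus form a single chain ending at $s$. Consequently, (a)–(c) say exactly that $\beta$ encodes a path $\pi$ of level $s$. Given this, (d) and (e) say exactly that $H_\pi=1$, and (f) is the last condition in (9).

Write each equation as $q(\beta,\omega)=0$, with $q$ multilinear in $\beta$. Replace every monomial $\prod_{a\in T}\beta_a$, including the empty one, by $u_{s,T}$. The resulting polynomial $\tilde q(\omega)$ has degree at most $3$. It equals $j\,q(\beta,\omega)$ when $u_s=j\alpha(\beta)$.

Let $N_s^\pm$ be the sum of the squares of all the $\tilde q$ and of the differences of the two sides of (11) for $u_s$. This is a nonnegative integer polynomial of degree at most $6$. It vanishes when $u_s=0$. When $u_s\ne0$, it vanishes exactly when (9) holds for some path, and then $u_s^0\ne0$.

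Choose an integer $B_1>(mR_0)^2$, and put
$$P_s^\pm=(u_s^0)^2-B_1N_s^\pm.$$
This is zero when $u_s=0$. Otherwise it is at least $1$ if (9) holds, and at most $-1$ if it fails. For sufficiently large $B_2$, the sign of
$$P^\pm=\pm1+\sum_{s=1}^SB_2^s\,P_s^\pm$$
is decided by the last $s$ with $u_s\ne0$, or by the constant term if there is none. Lemma 5 completes the proof. □

*Proof of Theorem 2.* The full input $x$ has $N=mS(M+1)=O(m\ln^{17}m)$ coordinates. Let $m$ be the largest power of two with $(N+1)^6\le d$, so that $m=d^{1/6-o(1)}$. Let $X$ list the monomials of degree at most $6$ in $x$, padded with zeros. Its distribution $\mathcal D$ does not depend on the key.

For a fixed key, $\omega$ is linear in $x$. The polynomials $P^+$ and $P^-$ therefore define halfspaces $f$ and $g$ in $X$. Their positive classes are disjoint on the support of $\mathcal D$, and $f-g=2\Psi$. By Lemma 3(i),
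$$p(f)\ge P_x(Z_1=1)\ge(2mR_0+1)^{-SM}=\exp(-O(\ln^{18}m))\ge2\varepsilon.$$

Lemma 1(iii) with $\phi=1$ gives $\mathbb E_w(p(f)-p(g))^2\le e^{-2m/5}$. By Markov's inequality, $p(g)\ge\varepsilon$ for at least half of the keys. Draw the key uniformly from these. Then (i) holds, and Lemma 1(iii) gives
$$\mathbb E\|\mu_\phi(f)-\mu_\phi(g)\|^2\le2\cdot4e^{-2m/5}\le\delta^4.\qquad\square$$

## 6 Consequences for Learning

Let $d,\varepsilon,\delta,\mathcal D$ be as in Theorem 2. The classifier that labels everything negative has error equal to the prior.

**Corollary 1.** *For every $\delta$-centroid learner under $\mathcal D$, there are a halfspace with prior $p\ge\varepsilon$ and valid centroid reports on which the expected classification error is at least $(1-\delta)p$.*

*Proof.* Draw $(f,g)$ and choose either member as the target with equal probability. With probability at least $1-\delta^2$ over the pair and the learner's choice of $\phi$, the two centroids are within $\delta$. In that case, report $\mu_\phi(f)$ for both targets. Otherwise report the true centroid.

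The errors of any one classifier on $f$ and on $g$ sum to at least $P(f\ne g)=p(f)+p(g)$. Hence the expectation of the error minus the prior is at least $-\delta^2$. Some target therefore has expected error at least $p-\delta^2\ge(1-\delta)p$. □

Together with Proposition 1, this determines the type of growth. At error $\frac12\exp(-\ln^{19}d)$, the precision required by the best kernel under the worst distribution is $\exp(-d^{\Theta(1)})$. At the same error, adaptive statistical queries need only quasi-polynomial resources [15], since the points of $\mathcal D$ have polynomial bit length.

**Remark 3:** The failure persists at polynomially small error. Apply Theorem 2 in dimension $\lfloor\exp(\ln^{1/19}d)\rfloor$ and pad with zeros. The priors are then at least $1/d$, and the centroids are within $\exp(-\exp(\Omega(\ln^{1/19}d)))$. This is smaller than every inverse quasi-polynomial.

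Corollary 1 concerns worst-case reports. It does not describe a particular implementation run on an exact sample mean. The next consequence involves random samples and no adversarial reports. A randomizer is *$\lambda$-private* if changing its input changes the probability of any output event by a factor at most $e^\lambda$. The argument follows the divergence method used in [21].

**Corollary 2.** *Suppose that each of $n\le e^{-3\lambda}\exp(d^{1/7})$ users holds an independent, fully labeled example and sends one $\lambda$-private message. The randomizers are chosen in advance and may depend on $\mathcal D$. For every learner that receives these messages, some halfspace with prior $p\ge\varepsilon$ gives expected error at least $(1-\delta)p$.*

*Proof.* Condition on any shared randomness and fix a randomizer. Relative to its output distribution on one fixed input, its densities $q(\cdot\mid X,Y)$ lie in $[e^{-\lambda},e^\lambda]$. The message densities under $f$ and $g$ differ by
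$$\tfrac12\,\mathbb E_X\big[(f-g)(X)\,\big(q(\cdot\mid X,1)-q(\cdot\mid X,-1)\big)\big].$$
By Theorem 2(ii) for scalar features, this difference has mean square at most $e^{2\lambda}\delta^4$ over the pair. The average $\chi^2$ divergence, and hence the average Kullback–Leibler divergence, is thus at most $e^{3\lambda}\delta^4$ per user.

By Pinsker's inequality, the two distributions of all $n$ messages have average total variation distance at most $\delta^{3/2}$. As in Corollary 1, some target has expected error at least $p-\delta^{3/2}\ge(1-\delta)p$. □

## 7 Conclusion

An exact centroid determines a halfspace, but without a margin this determination can be extremely unstable, even for the best kernel chosen from unlimited unlabeled data. Under worst-case distributions and at quasi-polynomially small error, the centroid is needed to precision $\exp(-d^{\Theta(1)})$, and the hinge loss needs norm $(1/\varepsilon)^{d^{\Theta(1)}}$. A polynomial guarantee for centroid-based PU learning must therefore restrict the data or use more label information than one approximate centroid.

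Our bounds leave the exact powers of $d$ undetermined. They lie between $1/7$ and $1$ for the centroid, and between $1/2$ and $1$ for the hinge loss. Each cancellation stage also makes the starting set rarer, so our proofs do not reach $\exp(d^{\Omega(1)})$ at constant or inverse-polynomial error.
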